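\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Rule of Succession and the\\ Sample Complexity of Private Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Ullman, and Vadhan (STOC'14) proved that answering a worst-case family $\cQ$ of counting queries on $\bits^d$ to within $\pm\alpha$, under $(\eps,o(1/n))$-differential privacy, takes
\[
n\ \ge\ \tilde\Omega\!\left(\frac{\sqrt d\,\log|\cQ|}{\alpha^2\eps}\right)
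\]
records. We give an elementary proof of this theorem in about two pages. It uses no fingerprinting code, reconstruction attack, or composition theorem, and a one-line counting identity takes the place of the fingerprinting lemma. The attack adds up the queries with the largest reported answers and compares each record with a prediction made from the other records.

Short additions to the argument give the re-identification form of the theorem, the optimal factor $\sqrt{\log(1/\delta)}$ of Lyu and Talwar (STOC'25), and the lower bounds for marginal queries.
\end{abstract}

\section{Introduction}

A database $D\in(\bits^d)^n$ holds $d$ binary attributes for each of $n$ people. A \emph{counting query} asks for the fraction of its rows that satisfy a given predicate. How large must $n$ be before a family $\cQ$ of such queries can be answered to within $\pm\alpha$ under $(\eps,\delta)$-differential privacy~\cite{DMNS06,DKMMN06}?

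The private multiplicative weights algorithm of Hardt and Rothblum~\cite{HR10} needs $O(\sqrt{d\log(1/\delta)}\log|\cQ|/\alpha^2\eps)$ rows. The main theorem of Bun, Ullman, and Vadhan~\cite[Theorem~1.2]{BUV14} says that this is nearly optimal. In particular, privacy costs a factor of about $\sqrt d$ over the $\log|\cQ|/\alpha^2$ rows needed to control sampling error. We give a simple proof of their theorem in the following form. (We write $\log$ for $\log_2$.)

\begin{theorem}\label{thm:main}
For every $\eps_0\ge1$ there are $\alpha_0,c>0$ such that the following holds. Let $0<\alpha\le\alpha_0$, $d\ge6\log(1/\alpha)$, and $1\le\log(2h)\le2^{d/3}$. There is a family $\cQ$ of at most $s=hd/\alpha^2$ counting queries on $\bits^d$ such that, if an algorithm on $n$-row databases is $\alpha$-accurate for $\cQ$ and $(\eps,\delta)$-differentially private with $0<\eps\le\eps_0$ and $\delta\le1/(144n)$, then
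\[
n\ \ge\ c\cdot\frac{\sqrt d\,\log(2h)}{\alpha^2\eps}.
\]
\end{theorem}

Since $\log s\le\log(2h)\log(d/\alpha^2)$, this is $\tilde\Omega(\sqrt d\log s/\alpha^2\eps)$ from $s=d/\alpha^2$ onward, and no logarithm is lost once $s\ge(d/\alpha^2)^2$. Some ceiling on $h$ is unavoidable because there are only finitely many predicates. The formal statement in~\cite[Section~5.2]{BUV14} assumes the lower ceiling $h\le2^{d/3}$.

That formal statement also supplies an attack that re-identifies a row of the database. We recover it in Theorem~\ref{thm:reid}. Theorem~\ref{thm:delta} gives the optimal dependence on $\delta$, due to Lyu and Talwar~\cite{LT25}. Theorems~\ref{thm:kway} and~\ref{thm:oneway} give the two bounds of~\cite{BUV14} for marginals.

\subsection{Our Techniques}

Like earlier proofs, ours gives each row a score. Accuracy forces the average score to be large, and privacy forces it to be small. Two changes remove most of the work.

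\paragraph{Leave-One-Out Scores.}
Fingerprinting arguments draw the rows from a distribution with a hidden mean $p$ and correlate the output with $x_i-p$. An analytic ``fingerprinting lemma'' then shows that the total correlation is large in expectation. We center $x_i$ at its conditional mean $p_i$ given the other rows. If each column of an $r$-row sign matrix has a uniformly random number of $+1$'s, then Laplace's rule of succession says that $p_i$ is the sum of the other rows divided by $r+1$. Therefore
\[
\sum_i(x_i-p_i)=\frac{2}{r+1}\sum_i x_i
\]
for \emph{every} matrix. So any linear function with a large value on the database has a large total score.

\paragraph{Selection in Place of Reconstruction.}
The factors $\log|\cQ|$ and $1/\alpha^2$ were originally obtained by cutting the database into blocks and reconstructing the marginals of the blocks from the answers. By the identity above, we need only one function that is linear on each block and large on the database. We split the queries into ``menus,'' pick from each menu the query with the largest reported answer, and add up the picks. Accuracy makes this sum large on the database. Queries from different menus are orthogonal, so the norm of the sum is the same whatever the algorithm outputs. Hence the answers need no decoding or projection, and the success probability needs no amplification.

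\subsection{Other Related Work}

\paragraph{Earlier Proofs.}
The proof in~\cite{BUV14} builds an error-robust version of Tardos' fingerprinting code~\cite{Tar08}, proves a composition theorem, and applies it to two reconstruction attacks in the style of Dinur and Nissim~\cite{DN03}. The closest work, and the most direct earlier proof that we know, is that of Lyu and Talwar~\cite[Sections~2--3]{LT25}. They replace the codes by a single correlation analysis, which uses exponential tilts, a derivative identity, the divergence theorem, and a preliminary transformation of the algorithm. None of these steps is needed here. Recently, Feldman, Lyu, and Talwar~\cite{FLT26} used strong data processing inequalities to give short proofs of lower bounds for mean estimation, selection, and PCA. Theorem~\ref{thm:main} is not among their applications.

\paragraph{Borrowed Ideas.}
We claim no novelty for the query family. Its three-factor form is from~\cite{BUV14}, Hadamard queries were used for reconstruction by Dwork and Yekhanin~\cite{DY08}, and essentially the same product appears in~\cite{LT25}. Correlation scores come from~\cite{Tar08,DSSUV15}. Lemma~\ref{lem:privacy} adapts the standard privacy bound for them (see~\cite[Lemma~8]{SU17} or~\cite[Proposition~2]{LT25}). Repeating rows to gain $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman~\cite{SU15}.

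Our columns are distributed as under the uniform prior of~\cite{BSU17}, or in Section~\ref{sec:oneway} the beta prior of~\cite{SU17}. The latter paper applies fingerprinting to selection. It offers the shrinkage of the posterior mean as intuition, although its proof goes through differentiation and integration by parts. Narayanan~\cite{Nar23} uses posterior means rigorously for covariance estimation. Scores that depend on column tallies appear in traitor tracing~\cite{Sko15}, and resampling one row given the rest is the usual exchangeable pair of Stein's method. Our contribution is to combine the exact leave-one-out identity with selection from orthogonal menus.

\section{Preliminaries}

\subsection{Differential Privacy}

A database is a tuple $D\in\cX^n$ of rows from a finite universe $\cX$. Two databases are \emph{adjacent} if they differ in at most one row.

\begin{definition}[\cite{DMNS06,DKMMN06}]
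A randomized algorithm $\cA$ on $\cX^n$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\cA(D)\in T]\le e^\eps\Pr[\cA(D')\in T]+\delta$ for all adjacent $D,D'$ and all events $T$.
\end{definition}

Integrating over the level sets of a function $f$ with values in $[0,R]$ gives
\begin{equation}\label{eq:dp}
\E f(\cA(D))\le e^\eps\,\E f(\cA(D'))+\delta R.
\end{equation}

\subsection{Counting Queries and Accuracy}

For any $q:\cX\to\mathbb R$, let $q(D)$ be the average of $q$ over the rows of $D$. A \emph{counting query} takes values in $\bits$. A vector of answers is \emph{$\alpha$-accurate} for a family $\cQ$ on $D$ if the answer to each $q\in\cQ$ is within $\alpha$ of $q(D)$. An algorithm is $\alpha$-accurate for $\cQ$ if, on every $D$, its answers are $\alpha$-accurate with probability at least $2/3$.

We mostly use $\pm1$-valued queries. Error $\alpha$ on the counting query $(1+q)/2$ is the same as error $2\alpha$ on $q$. The norm $\|\cdot\|$ is Euclidean.

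\section{Lower Bounds via Leave-One-Out Scores}\label{sec:main}

This section contains the whole proof of Theorem~\ref{thm:main}. Let $k,m,t$ be positive integers with $m$ a power of two. Let $H$ be the $m\times m$ Hadamard matrix obtained as a tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $H/\sqrt m$ is orthogonal. A row is a triple $(a,b,x)\in[k]\times[m]\times\{\pm1\}^t$. The family $\cQ_{k,m,t}$ consists of the $2^kmt$ queries
\[
q_{u,j,v}(a,b,x)=v_a\,H_{ub}\,x_j,\qquad u\in[m],\quad j\in[t],\quad v\in\{\pm1\}^k.
\]
The queries with a given $(u,j)$ form a \emph{menu}. Put $\eta=1/(36\sqrt m)$.

\begin{theorem}\label{thm:core}
Let $n=kmr$ for a positive integer $r$. If an algorithm $\cA$ on $n$ rows is $\eta$-accurate for $\cQ_{k,m,t}$ and $(\eps,\delta)$-differentially private with $\delta\le1/(144n)$, then $r\ge\sqrt t/(36\sinh\eps)$.
\end{theorem}

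\subsection{The Database and the Scores}\label{sec:scores}

The random database $D$ has a \emph{block} of $r$ rows for each label $(a,b)$. The $x$-parts of a block form an $r\times t$ sign matrix. Draw all columns of all blocks independently, each by choosing its number of $+1$'s uniformly from $\{0,\dots,r\}$ and placing them uniformly at random. Write $(a_i,b_i,x_i)$ for row $i$, and let
\[
p_i=\frac1{r+1}\sum_{i'\ne i\text{ in the block of }i}x_{i'}.
\]

\begin{lemma}[Rule of Succession]\label{lem:succ}
Given the other rows, the coordinates of $x_i$ are independent and $x_i$ has mean $p_i$.
\end{lemma}
\begin{proof}
Columns are independent, so consider just one. If $w$ of its other $r-1$ entries are $+1$, then the odds of $+1$ against $-1$ in row $i$ are $\binom r{w+1}^{-1}:\binom rw^{-1}=(w+1):(r-w)$. The mean is thus $(2w+1-r)/(r+1)$, and $2w+1-r$ is the sum of the other entries.
\end{proof}

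Given any vector of answers, pick from each menu the query $q_{u,j,v(u,j)}$ with the largest answer, breaking ties by a fixed rule. Let $F$ be the sum of the $mt$ picks. Then $F(a,b,x)=\ip{Y_{ab}}{x}$, where $Y_{abj}=\sum_u v(u,j)_aH_{ub}$. Write $y_i=Y_{a_ib_i}$. Orthogonality gives $\sum_bY_{abj}^2=m^2$ for all $a$ and $j$, so
\begin{equation}\label{eq:norm}
\frac1n\sum_i\|y_i\|^2=mt.
\end{equation}
The \emph{score} of row $i$ and the average score are
\[
S_i=\ip{y_i}{x_i-p_i},\qquad S=\frac1n\sum_iS_i.
\]
Within a block, $y_i$ is constant and each row is counted in $r-1$ of the $p_i$. Hence, for every database and every vector of answers,
\begin{equation}\label{eq:identity}
S=\Big(1-\frac{r-1}{r+1}\Big)F(D)=\frac2{r+1}\,F(D).
\end{equation}

\subsection{Bounding the Average Score}

We now take the answers to be $\cA(D)$. Expectations are over $D$ and the coins of $\cA$.

\begin{lemma}[Accuracy]\label{lem:accuracy}
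If $\cA$ is $\eta$-accurate, then $\E S\ge t\sqrt m/(18r)$.
\end{lemma}
\begin{proof}
Let $\mu_{abj}$ be the average of column $j$ of block $(a,b)$, and let $Z_{auj}=\frac1m\sum_bH_{ub}\mu_{abj}$. Then $q_{u,j,v}(D)=\frac1k\sum_av_aZ_{auj}$, so the best queries in the menus have total value
\[
W:=\sum_{u,j}\max_vq_{u,j,v}(D)=\frac1k\sum_{a,u,j}|Z_{auj}|.
\]
The $\mu_{abj}$ are independent and uniform on $\{-1,-1+\frac2r,\dots,1\}$. They have mean $0$, variance $\sigma^2=\frac{r+2}{3r}\ge\frac13$, and fourth moment at most $\sigma^2\le3\sigma^4$. So each $Z=Z_{auj}$ has $\E Z^2=\sigma^2/m$ and $\E Z^4\le3\sigma^4/m^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge1/(3\sqrt m)$, and so $\E W\ge t\sqrt m/3$.

When the answers are $\eta$-accurate, each pick is within $2\eta$ of the best query in its menu, and
\begin{equation}\label{eq:good}
F(D)\ge W-2\eta mt=W-t\sqrt m/18.
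\end{equation}
For each $D$ this happens with probability at least $2/3$. In any case $F(D)\ge-W$, because menus are closed under negation. Therefore $\E F(D)\ge\frac13\E W-t\sqrt m/18\ge t\sqrt m/18$. Now apply~\eqref{eq:identity} and $2/(r+1)\ge1/r$.
\end{proof}

\begin{lemma}[Privacy]\label{lem:privacy}
If $\cA$ is $(\eps,\delta)$-differentially private, then $\E S\le\sinh(\eps)\sqrt{mt}+4\delta mt$.
\end{lemma}
\begin{proof}
Fix $i$. Form $D'$ from $D$ by replacing $x_i$ with a fresh draw from its conditional distribution given the other rows. Then $D'$ is adjacent to $D$ and has the same distribution. Compute $y_i'$ from $\cA(D')$, and let $S_i'=\ip{y_i'}{x_i-p_i}$, using the original $x_i$. Given the other rows, $x_i$ is independent of $y_i'$. By Lemma~\ref{lem:succ}, conditioned on those rows and on $y_i'$, the variable $S_i'$ has mean $0$ and variance at most $\|y_i'\|^2$. So its positive and negative parts satisfy
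\[
\E(S_i')_+=\E(S_i')_-=\tfrac12\E|S_i'|\le\tfrac12\E\|y_i'\|=\tfrac12\E\|y_i\|.
\]
For fixed $D$ and $D'$, the scores $S_i$ and $S_i'$ are the same function of $\cA(D)$ and of $\cA(D')$. This function is at most $2mt$ in absolute value, since $|Y_{abj}|\le m$. Applying~\eqref{eq:dp} in each direction gives
\[
\E(S_i)_+\le e^{\eps}\,\E(S_i')_++2\delta mt,\qquad
\E(S_i)_-\ge e^{-\eps}\,\E(S_i')_--2\delta mt.
\]
Subtracting, $\E S_i\le\sinh(\eps)\,\E\|y_i\|+4\delta mt$. Average over $i$, using $\frac1n\sum_i\|y_i\|\le\sqrt{mt}$ from~\eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The two lemmas give $t\sqrt m/(18r)\le\sinh(\eps)\sqrt{mt}+4\delta mt$. Since $\delta\le1/(144mr)$, the last term is at most half of the left side. Rearranging gives the theorem.
\end{proof}

\subsection{Putting Together the Lower Bound}\label{sec:together}

It remains to choose the parameters and to handle values of $n$ that are not multiples of $km$.

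\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\lfloor d/3\rfloor$. Let $k$ and $m$ be the largest powers of two with $k\le\log(2h)$ and $m\le(144\alpha)^{-2}$. As $d\ge6\log(1/\alpha_0)$, we can choose $\alpha_0\le1/144$ so small that $\sqrt t>36\sinh\eps_0$. Each of $k$, $m$, and $2^t$ is at most $2^{d/3}$, so the triples $(a,b,x)$ can be encoded as distinct strings in $\bits^d$. Let $\cQ$ consist of the counting queries $(1+q)/2$ for $q\in\cQ_{k,m,t}$, set to $0$ on unused strings. Then $|\cQ|\le2^kmt\le hd/\alpha^2$.

Take an algorithm as in the theorem, and let $n'$ be the power of two in $(n/2,n]$. Given $n'$ rows, we can append $n-n'$ fixed rows, run the algorithm, subtract the contribution of the fixed rows, and rescale. This preserves privacy and answers $\cQ_{k,m,t}$ on $n'$ rows with error at most $4\alpha\le\eta$.

Suppose that $n'<km$. Decrease $k$ and $m$ to powers of two whose product is $n'$. A smaller Hadamard matrix is a corner of $H$, so this only restricts the universe, discards queries, and increases $\eta$. Theorem~\ref{thm:core} with $r=1$ then contradicts $\sqrt t>36\sinh\eps_0$.

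So $km$ divides $n'$, and Theorem~\ref{thm:core} gives
\[
n\ \ge\ \frac{km\sqrt t}{36\sinh\eps}\ =\ \Omega_{\eps_0}\!\left(\frac{\sqrt d\,\log(2h)}{\alpha^2\eps}\right).\qedhere
\]
\end{proof}

\section{Re-identification and the Dependence on \texorpdfstring{$\delta$}{delta}}

In this section we put a threshold on the same scores and obtain two stronger conclusions. Throughout, $\alpha,d,h$ are as in Theorem~\ref{thm:main}, with $\alpha$ below a small absolute constant, and $\cQ,k,m,t$ are as in Section~\ref{sec:together}. We use Hoeffding's inequality~\cite{Hoe63}: a sum of independent variables lying in intervals of lengths $l_j$ exceeds its mean by more than $z\ge0$ with probability at most $\exp(-2z^2/\sum_jl_j^2)$.

For $\tau>0$, call row $i$ \emph{suspicious} if $S_i>\tau\|y_i\|$, and let $\phi$ be the fraction of suspicious rows. Every row has $S_i\le2\sqrt t\,\|y_i\|$. So Cauchy--Schwarz and~\eqref{eq:norm} give
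\begin{equation}\label{eq:phi}
S\le\sqrt{mt}\,\big(\tau+2\sqrt{t\phi}\big).
\end{equation}
Let $D_{-i}$ be $D$ with row $i$ overwritten by a fixed element. Given the other rows, $\cA(D_{-i})$ is independent of $x_i$. Thus, for any algorithm $\cA$, Lemma~\ref{lem:succ} and Hoeffding's inequality give
\begin{equation}\label{eq:innocent}
\Pr[\text{row $i$ of $D$ is suspicious under the answers }\cA(D_{-i})]\le e^{-\tau^2/2}.
\end{equation}

\subsection{A Re-identifiable Distribution}

\begin{definition}[\cite{BUV14}]
A random database $D\in\cX^n$ is \emph{$(\gamma,\xi)$-re-identifiable from $\alpha$-accurate answers to $\cQ$} if some randomized $\cB$ with values in $[n]\cup\{\bot\}$ satisfies, for every algorithm $\cA$,
\begin{enumerate}
\item $\Pr[\cA(D)\text{ is $\alpha$-accurate on $D$ and }\cB(D,\cA(D))=\bot]\le\gamma$, and
\item $\Pr[\cB(D,\cA(D_{-i}))=i]\le\xi$ for each $i\in[n]$.
\end{enumerate}
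\end{definition}

The formal theorem of~\cite{BUV14} has $\gamma=1/2$ and $\xi=o(1/n)$. It also lets $\cB$ share secret state with the sampler of $D$, which we do not need.

\begin{theorem}\label{thm:reid}
For some $n=\Omega\big(\sqrt{d/\log d}\cdot\log(2h)/\alpha^2\big)$, the database of Section~\ref{sec:scores} is $\big(O(1/d),O(1/(nd))\big)$-re-identifiable from $\alpha$-accurate answers to $\cQ$.
\end{theorem}
\begin{proof}
Let $\tau=2\sqrt{\ln t}$, $r=\lfloor\sqrt t/(12\tau)\rfloor$, and $n=kmr$. Since $\alpha$ is small, $t$ is large and $r\ge1$. The adversary $\cB$ samples $t$ row indices uniformly and independently. It outputs the first suspicious one, or $\bot$ if there is none. By~\eqref{eq:innocent}, the second condition holds with $\xi=(t/n)e^{-\tau^2/2}=1/(nt)$.

For the first condition, recall $W$ and $Z_{auj}$ from Lemma~\ref{lem:accuracy}. Orthogonality gives $\sum_uZ_{auj}^2\le1$, so $\sum_u|Z_{auj}|\le\sqrt m$. Thus $W$ is a sum of $t$ independent terms in $[0,\sqrt m]$, one for each $j$. Its mean is at least $t\sqrt m/3$, so $W\ge t\sqrt m/4$ except with probability $e^{-t/72}$. If this bound holds and the answers are accurate, then~\eqref{eq:identity} and~\eqref{eq:good} give
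\[
S\ge\frac{t\sqrt m}{6r}\ge2\tau\sqrt{mt}.
\]
By~\eqref{eq:phi}, $t\phi\ge\tau^2/4=\ln t$, so $\cB$ outputs $\bot$ with probability $(1-\phi)^t\le1/t$. We may therefore take $\gamma=e^{-t/72}+1/t$.
\end{proof}

\subsection{A Tight Lower Bound for Small \texorpdfstring{$\delta$}{delta}}

\begin{theorem}\label{thm:delta}
Let $0<\eps\le1$ and $e^{-d/10^5}\le\delta\le(\eps/d)^2$. An $(\eps,\delta)$-differentially private algorithm that is $\alpha$-accurate for $\cQ$ needs $n=\Omega\big(\sqrt{d\log(1/\delta)}\,\log(2h)/\alpha^2\eps\big)$ rows.
\end{theorem}
\begin{proof}
Let $L=\ln(1/\delta)$, which is at least $2\ln d\ge4$. Let $\tau=\sqrt{2L}$, and let $g$ be the largest power of two with $g\eps\le L/4$. As in Section~\ref{sec:together}, we may assume that $n$ is a power of two and that the algorithm is $\eta$-accurate for $\cQ_{k,m,t}$.

Suppose first that $n=gkmr$ for an integer $r$. On a database of $kmr$ rows, let $\cA$ repeat each row $g$ times and run the given algorithm. Then $\cA$ is $\eta$-accurate. Applying the definition of privacy $g$ times shows that it is $(g\eps,ge^{g\eps}\delta)$-differentially private. Comparing $\cA(D)$ with $\cA(D_{-i})$ and using~\eqref{eq:innocent},
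\[
\E\phi\le e^{g\eps}\delta+ge^{g\eps}\delta\le\frac{2e^{2g\eps}\delta}{\eps}\le\frac{2\sqrt\delta}{\eps}\le\frac1t.
\]
By Lemma~\ref{lem:accuracy}, \eqref{eq:phi}, and Jensen's inequality, $t\sqrt m/(18r)\le(\tau+2)\sqrt{mt}\le2\tau\sqrt{mt}$. Hence $r\ge\sqrt t/(36\tau)$, which gives the claimed bound on $n=gkmr$.

Otherwise $n<gkm$. Decrease $g,k,m$ to powers of two whose product is $n$. The same argument with $r=1$ gives $t\le36^2\cdot2L$, contradicting $L\le d/10^5$.
\end{proof}

\section{Lower Bounds for Marginals}

A \emph{monotone $K$-way marginal} on $\bits^d$ is the conjunction of at most $K$ of the $d$ bits. In this section we recover Theorems~1.3 and~1.1 of~\cite{BUV14}.

\subsection{\texorpdfstring{$K$}{K}-Way Marginals}

The proof in~\cite{BUV14} relies on spectral estimates for row products of random matrices. Here it is enough to write each query of $\cQ_{k,m,t}$ in terms of marginals.

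\begin{theorem}\label{thm:kway}
Fix an integer $\ell\ge1$ and $\eps_0\ge1$; all constants may depend on these. Let $\ell+2\le K\le d$, and let $\alpha\ge d^{-\ell/2}$ be below a small constant. For $\eps\le\eps_0$, an $(\eps,1/(144n))$-differentially private algorithm that is $\alpha$-accurate for the monotone $K$-way marginals needs $n=\Omega(K\sqrt d/\alpha^2\eps)$ rows. Moreover, for some $n=\Omega(K\sqrt{d/\log d}/\alpha^2)$, there is a random database that is $\big(O(1/d),O(1/(nd))\big)$-re-identifiable from $\alpha$-accurate answers to these marginals.
\end{theorem}
\begin{proof}
Note that $d\ge\alpha^{-2/\ell}$ is large. Let $t=\lfloor d/3\rfloor$, and let $k,w,m$ be the largest powers of two with
\[
k\le\min\{K-\ell-1,\ d/3\},\qquad w\le d/(3\ell),\qquad m\le\min\{w^\ell,\ (72\cdot3^{\ell+2}\alpha)^{-2}\}.
\]
Then $k=\Omega(K)$ and $m=\Omega(1/\alpha^2)$. Let $G$ be the $w\times w$ Hadamard matrix. Since $H$ is a corner of $G^{\otimes\ell}$, we can view $u$ and $b$ as elements of $[w]^\ell$, with $H_{ub}=\prod_{\nu\le\ell}G_{u_\nu b_\nu}$. Encode $(a,b,x)$ by the following $k+\ell w+t\le d$ bits, padded with zeros:
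\[
\mathbf 1[a\ne a']\ \ (a'\in[k]),\qquad
\frac{1+G_{zb_\nu}}2\ \ (z\in[w],\ \nu\in[\ell]),\qquad
\frac{1+x_j}2\ \ (j\in[t]).
\]
Each of the $\ell+2$ factors of $q_{u,j,v}=v_a\,x_j\prod_\nu G_{u_\nu b_\nu}$ equals $2C-1$ for a conjunction $C$. For $v_a$, it is the conjunction of the bits $\mathbf 1[a\ne a']$ with $v_{a'}=-1$. For every other factor it is a single bit.

Expanding the product writes $q_{u,j,v}$ as a linear combination of monotone $K$-way marginals whose coefficients have total absolute value at most $3^{\ell+2}$. So $\alpha$-accurate marginals answer $\cQ_{k,m,t}$ with error at most $3^{\ell+2}\alpha\le\eta/2$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:reid} now apply with these values of $k,m,t$.
\end{proof}

\subsection{\texorpdfstring{$1$}{1}-Way Marginals}\label{sec:oneway}

Theorem~\ref{thm:core} with $k=m=1$ already gives $n\ge\sqrt d/(36\sinh\eps)$ for $1$-way marginals with error $1/72$. To allow error $1/3$, and a few arbitrary answers as in~\cite{BUV14}, we make the columns more lopsided.

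\begin{theorem}\label{thm:oneway}
Let $\cA$ be $(\eps,1/(720n))$-differentially private on $(\bits^d)^n$. Suppose that on every database, with probability at least $2/3$, it estimates all but $d/75$ of the column means to within $1/3$. Then $n\ge\sqrt d/(180\sinh\eps)$.
\end{theorem}
\begin{proof}
Pass to $\pm1$ entries, so that the allowed error is $2/3$. Take $k=m=1$, $t=d$, and $r=n$. Generate each column independently by P\'olya's urn: the next entry takes each sign with probability proportional to $1/18$ plus the number of earlier entries with that sign.

The probability of a column does not depend on the order of its entries, so any entry can be regarded as the last. Hence Lemma~\ref{lem:succ} holds with $p_i=\sum_{i'\ne i}x_{i'}/(n-8/9)$. The proof of Lemma~\ref{lem:privacy} is unchanged, and~\eqref{eq:identity} becomes $S=F(D)/(9n-8)$. The product of two entries of a column has mean $9/10$, so the column averages $\mu_j$ satisfy $\E\mu_j^2\ge9/10$.

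Here $F(D)=\sum_jY_j\mu_j$, where $Y_j\in\{\pm1\}$ is the sign of the $j$-th answer. An accurate answer has the sign of $\mu_j$ unless $|\mu_j|\le2/3$, and in both cases $Y_j\mu_j\ge3\mu_j^2-2$. An inaccurate answer violates this inequality by at most $2$. Since $F(D)+d\ge0$ always,
\[
\E F(D)+d\ \ge\ \frac23\Big(3\cdot\frac9{10}-1-\frac2{75}\Big)d\ \ge\ \frac{11}{10}\,d.
\]
Thus $d/(90n)\le\E S\le\sinh(\eps)\sqrt d+d/(180n)$, which gives the theorem.
\end{proof}

\end{document}
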